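# Bottom-Up Merging Finds Near-Optimal Histograms of Every Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to summarize a sequence by a histogram is to start from singletons and repeatedly merge the cheapest pair of neighboring intervals. Versions of this heuristic with constant-factor guarantees, such as that of Acharya, Diakonikolas, Hegde, Li, and Schmidt [ADH+15], change the order of the merges and use several times more pieces than the histogram they compete with.

We show that neither change is needed. On every input, and for all $k$ at once, the $k$-piece histogram produced by plain greedy merging has $\ell_2$-error $O(\mathrm{opt}_k)$, where $\mathrm{opt}_k$ is the best error possible with $k$ pieces. As a consequence, $O(1/\varepsilon^2)$ samples from a distribution and linear time suffice to build a nested family whose $k$-th member has $k$ pieces and error $O(\mathrm{opt}_k)+\varepsilon$.

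We also prove that plain greedy merging is a near-minimax estimator. Given an arbitrary signal of length $n$ plus Gaussian noise of level $\sigma$, its $k$-piece output is within $\mathrm{polylog}(n)\cdot(\mathrm{opt}_k+\sigma\sqrt k)$ of the signal. It locates the jumps of a piecewise constant signal under a condition, and to a precision, that are optimal up to logarithmic factors.

## 1. Introduction

A histogram replaces a long sequence by a few intervals and their averages. The best histogram with $k$ pieces can be found by dynamic programming in time $O(n^2k)$ [JKM+98]. This is too slow for large inputs, and the right value of $k$ is rarely known in advance.

A common alternative is *bottom-up merging*, which merges the cheapest adjacent pair of intervals until one interval remains. It is Ward's method [War63] restricted to neighbors, and it is a standard tool in stratigraphy [Gri87], time series mining [KCHP01], temporal databases [GGB12], and change point detection [TOV20]. It has no parameters, and one run yields a histogram of every size. These histograms are *nested*, so a stored summary can be shrunk without returning to the data.

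Two difficulties have obstructed its analysis. First, a merge across a breakpoint of the optimal solution is never undone, and with exactly $k$ pieces there is no spare piece to absorb the mistake. Second, one interval can swallow a long run of small neighbors. On noisy data each such step looks harmless, yet together they can erase a real jump.

Earlier work avoided these difficulties by changing the algorithm. Acharya et al. [ADH+15] merge many pairs per round. Their multi-scale algorithm obtains error $2\cdot\mathrm{opt}_k$ with $8k$ pieces. Statistical guarantees were likewise obtained for variants that merge in rounds [ADLS16, Fry18].

In this work we analyze the unmodified algorithm. We show that it is within a constant factor of optimal for every number of pieces, and that under Gaussian noise it is statistically optimal up to logarithmic factors.

## 2. Our Results and Techniques

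### 2.1 Basic Definitions.

A *$k$-histogram* is a function on $[n]=\{1,\dots,n\}$ that is constant on each part of a partition into at most $k$ intervals. For $q:[n]\to\mathbb R$, let $\mathrm{opt}_k(q)$ be the $\ell_2$-distance from $q$ to the nearest $k$-histogram.

For an interval $X$, let $\mu_q(X)$ be the mean of $q$ on $X$, and let $\mathrm{err}_q(X)=\sum_{i\in X}(q_i-\mu_q(X))^2$. For a partition $\mathcal I$, the *flattening* $\bar q_{\mathcal I}$ replaces $q$ by its mean on each interval. Its squared error is $\mathrm{err}_q(\mathcal I)=\sum_{X\in\mathcal I}\mathrm{err}_q(X)$. Merging adjacent intervals $A,B$ increases this quantity by

$$\Delta_q(A,B)=\mathrm{err}_q(A\cup B)-\mathrm{err}_q(A)-\mathrm{err}_q(B).$$

Algorithm 1 is used with two keys. *Ward's rule* takes $\mathrm{key}(A,B)=\Delta_q(A,B)$. The *union rule* takes $\mathrm{key}(A,B)=\mathrm{err}_q(A\cup B)$. Ties are broken arbitrarily. The intervals that appear during a run are the nodes of the *merge tree*.

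**Algorithm 1** Bottom-up merging.

```
function BottomUp(q, key)
    I_n ← {{1}, …, {n}}
    for r = n, …, 2 do
        (A, B) ← adjacent intervals of I_r with the smallest key(A, B)
        I_{r−1} ← I_r with A and B replaced by A ∪ B
    return I_n, …, I_1
```

### 2.2 Main Results.

**THEOREM 2.1 (MAIN).** *For every $q:[n]\to\mathbb R$ and either rule, Algorithm 1 satisfies*

$$\|\bar q_{\mathcal I_k}-q\|_2\le 20\cdot\mathrm{opt}_k(q)\qquad\text{for all }1\le k\le n.$$

The same bound holds for weighted data in any Hilbert space, which covers multivariate and kernel segmentation. With a different constant, it holds for $\ell_p$-errors in any metric space. For the union rule, the whole tree can be built in time linear in the sparsity of $q$. This gives the following learning algorithm.

**THEOREM 2.2 (MULTI-SCALE LEARNING).** *Let $0<\varepsilon,\delta<1/2$. From $m=O(\varepsilon^{-2}\log(1/\delta))$ samples of any distribution $p$ on $[n]$, one can build in time $O(m)$ a tree representing nested distributions $h_1,h_2,\dots$, where $h_k$ is a $k$-histogram that can be read off in time $O(k\log 2k)$. With probability at least $1-\delta$, for every $k$,*

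$$\|h_k-p\|_2\le20\cdot\mathrm{opt}_k(p)+\varepsilon\quad\text{and}\quad\|h_{3k}-p\|_2\le\sqrt3\cdot\mathrm{opt}_k(p)+\varepsilon.$$

As in [ADH+15], we count arithmetic operations and assume that the empirical distribution is given in sorted order. The sample size is optimal by their Theorem 3.2.

A worst-case ratio says little about denoising, because noise of level $\sigma$ alone makes the optimal error about $\sigma\sqrt n$. Our next theorem replaces $\sqrt n$ by $\sqrt k$, which is unavoidable even when the breakpoints are known. Let $z$ have independent $N(0,1)$ entries.

**THEOREM 2.3 (NOISY DATA).** *With probability $1-O(1/n)$ over $z$, the following holds for all $\theta:[n]\to\mathbb R$, all $\sigma>0$, and all $k$. Ward's rule applied to $y=\theta+\sigma z$ satisfies*

$$\|\bar y_{\mathcal I_k}-\theta\|_2\le O(\log^7 n)\cdot\big(\mathrm{opt}_k(\theta)+\sigma\sqrt k\big).$$

**THEOREM 2.4 (BREAKPOINTS).** *There is a constant $C$ such that the following holds on the same event. Let $\theta$ be a histogram with pieces $J_1,\dots,J_k$ and jumps $\kappa_1,\dots,\kappa_{k-1}$. Suppose that for all $j$,*

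$$\kappa_j^2\min(|J_j|,|J_{j+1}|)\ge C\sigma^2\log^{13}n.$$

*Then for all $j$, the $j$-th breakpoint of $\mathcal I_k$ is within $C\sigma^2\log^{13}n/\kappa_j^2$ of the $j$-th breakpoint of $\theta$.*

Up to logarithmic factors, no estimator can improve the condition or the precision [WYR20].

To prove Theorem 2.1, we label each current interval by a piece of the optimal solution. While more than $k$ intervals remain, two neighbors share a label, and the cost of merging them bounds the cost of the greedy step. Earlier mistakes can inflate this cost. The main point is that such inflation propagates for only two generations.

To prove Theorems 2.3 and 2.4, we show that noise keeps the merge tree balanced. Once all merge costs exceed $t$, the surviving breakpoints in a flat region have density at most about $e^{-t/2}$. Isolated noise spikes that no merge of cost $t$ can remove have density at least about $e^{-t/2}$. Since the exponents match, a growing interval is stopped after polylogarithmically many steps at each cost level.

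We have not optimized the constant 20 or the powers of $\log n$, and the second argument is specific to Gaussian noise. Two other limitations are inherent (Section 5): no nested family has a ratio below $\sqrt2$, and none has a finite ratio for piecewise linear functions.

### 2.3 Comparison with Previous Work.

The closest results concern Ward's rule. Gordevičius, Gamper, and Böhlen [GGB12] give an $O(\log n)$ bound on its squared-error ratio for sequences. Großwendt, Röglin, and Schmidt [GRS19] prove a constant ratio for $k$-means on the line, which is the case of a sorted sequence. Theorem 2.1 gives a constant for arbitrary sequences in any dimension. For the maximum error, Buragohain et al. [BSS07] analyze the union rule with twice the number of pieces.

Other algorithms output exactly $k$ pieces with better constants, at a cost that grows with $k$. Terzi and Tsaparas [TT06] obtain ratio 3 in time $O(n^{4/3}k^{5/3})$. Guha et al. [GKS06] obtain ratio $1+\delta$ in time $O(n+k^3\log^2n/\delta^2)$; see also [Tat19]. These solutions are not nested. Lin et al. [LNRW10] give a general method for nesting separately computed solutions, and our Definition 3.1 is a local analogue of their nesting property. The second bound in Theorem 2.2 improves both constants in the multi-scale theorem of [ADH+15], using their counting argument.

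For noisy data, the round-based algorithm of [ADLS16] has mean squared error of order $\sqrt{k/n}$, up to logarithms. Fryzlewicz [Fry18] obtains order $k/n$, up to logarithms, by forcing many merges in each round so that the tree is shallow. Like him, we bound the bias through the number of merges that span a jump. Our contribution is to bound this number without changing the algorithm. The survey [TOV20] records the lack of a convergence analysis for plain bottom-up merging, and we know of no later one.

**Paper Structure.** Section 3 proves Theorems 2.1 and 2.2. Section 4 proves Theorems 2.3 and 2.4. Section 5 gives the lower bounds.

## 3. Near-optimal Histograms with Exactly k Pieces

### 3.1 A General Statement.

We work with a general loss. Each position $i$ has a function $\ell_i(c)\ge0$ of a parameter $c$. Put $\ell(X,c)=\sum_{i\in X}\ell_i(c)$ and $\mathrm{err}(X)=\min_c\ell(X,c)$, assuming that the minimum is attained. Define $\Delta$ as before. It is nonnegative.

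**DEFINITION 3.1 (ROUNDABLE LOSS).** *Let $a\ge2$ and $b\ge1$. A loss is $(a,b)$-roundable if for all adjacent $A,B$ with union $X$, and all $c,c'$,*

$$\min\{\ell(X,c),\ell(X,c')\}\le a\cdot\mathrm{err}(X)+b\cdot\big(\ell(A,c)+\ell(B,c')\big).$$

**LEMMA 3.1.** *Weighted squared distance in a Hilbert space is $(5/2,3)$-roundable. For $p\ge1$, the weighted $p$-th power of a metric is $(6^p,4^p)$-roundable.*

**PROOF.** Let $\mu$ be optimal for $X$, let $\omega$ denote weight, and put $V=\mathrm{err}(X)$ and $R=\ell(A,c)+\ell(B,c')$. In a Hilbert space, $\ell(X,c)=V+\omega(X)\|\mu-c\|^2$. By the triangle inequality, the minimum is therefore at most

$$V+\omega(A)\|\mu-c\|^2+\omega(B)\|\mu-c'\|^2\le V+(\sqrt V+\sqrt R)^2\le\tfrac52V+3R.$$

For a metric $d$, assume $\omega(A)\ge\omega(B)$. Minkowski's inequality gives $\omega(A)^{1/p}d(\mu,c)\le V^{1/p}+R^{1/p}$, and then $\ell(X,c)^{1/p}\le3V^{1/p}+2R^{1/p}$. □

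Section 4 requires us to allow errors in the choice of merges.

**DEFINITION 3.2 (APPROXIMATELY GREEDY).** *Let $\eta\ge1$ and $\xi\ge0$. A sequence of merges is $(\eta,\xi)$-greedy if whenever it merges $A$ and $B$, named in either order,*

$$\mathrm{err}(A\cup B)\le\mathrm{err}(A)+\eta\cdot\mathrm{err}(B\cup B')+\xi\quad\text{for every neighbor }B'\text{ of }B,\tag{1}$$

$$\Delta(A,B)\le\eta\cdot\mathrm{err}(C\cup D)+\xi\quad\text{for all current adjacent }C,D.\tag{2}$$

Both rules are $(1,0)$-greedy. For the union rule this is immediate. For Ward's rule it follows from $\mathrm{err}(C)+\Delta(C,D)\le\mathrm{err}(C\cup D)$.

Fix a partition into intervals $J_1,\dots,J_k$, which we call *pieces*. Let $c_j$ be optimal for $J_j$, and put $E_j=\mathrm{err}(J_j)$ and $E=\sum_jE_j$. An interval is *pure* if it lies in one piece. A merge is *crossing* if its union is not pure.

**THEOREM 3.1.** *Suppose the loss is $(a,b)$-roundable, and $\mathcal I_k$ is obtained from singletons by an $(\eta,\xi)$-greedy sequence with $N$ crossing merges. Then*

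$$\mathrm{err}(\mathcal I_k)\le C_{a,b,\eta}\cdot(E+\xi N).$$

*If $(a,b,\eta,\xi)=(5/2,3,1,0)$, then $\mathrm{err}(\mathcal I_k)\le365E$.*

Theorem 2.1 follows by taking an optimal partition. The next three subsections prove Theorem 3.1, and consider only the merges up to $\mathcal I_k$.

### 3.2 Labels and Bridges.

Initially, label each singleton by the index of its piece. Call a current interval *solitary* if no other current interval has its label, and *attached* otherwise. A union is labeled as follows.

- If one or both parts are solitary, it takes the label of a solitary part.
- If the parts have the same label, it keeps that label.
- If the parts are attached and have different labels, it takes whichever of the two labels $j$ minimizes its loss at $c_j$.

Labels are nondecreasing from left to right, and every interval meets the piece of its label. Hence if $X$ and its left neighbor both have label $j$, then $X$ starts in $J_j$. The symmetric statement holds on the right. A solitary interval stays solitary, and every union containing it is solitary.

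Let $\rho(X)=\sum_j\ell(X\cap J_j,c_j)$. If $X$ has label $j$, let $\lambda(X)=\ell(X,c_j)$. The two quantities agree on pure intervals. Moreover,

$$\mathrm{err}(C\cup D)\le\lambda(C)+\lambda(D)\quad\text{for neighbors with the same label.}\tag{3}$$

**LEMMA 3.2.** *The labels of adjacent attached intervals differ by at most one. Every attached interval $X$ meets at most two pieces and satisfies*

$$\lambda(X)\le a\cdot\mathrm{err}(X)+b\cdot\rho(X).\tag{4}$$

**PROOF.** The claims hold initially. It suffices to consider a merge whose union $X=A\cup B$ is attached, with $A$ on the left. Both parts were then attached.

Suppose their labels differ. By induction they are $j$ and $j+1$. The left neighbor of $A$ has label $j$, and the right neighbor of $B$ has label $j+1$, so the first claim persists. Also $X$ starts in $J_j$ and ends in $J_{j+1}$. Roundability, applied to $X\cap J_j$ and $X\cap J_{j+1}$, gives (4).

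Suppose both labels are $j$. The first claim is unaffected, and (4) follows by adding the inequalities for $A$ and $B$. Since $X$ is attached, it has a neighbor with label $j$, say on the left. Thus $X$ starts in $J_j$. By induction, $B$ ends in $J_j$ or $J_{j+1}$. □

Call an attached interval that meets both $J_j$ and $J_{j+1}$ a *bridge at $j$*. A bridge has exactly one neighbor with its label, since otherwise it would be pure. The first bridge at $j$ is the union of two pure intervals, and each later one adds a pure interval to its predecessor.

Let $r_j$ be the value of $\rho$ on the largest bridge at $j$, or zero if there is none. Bridges at different indices are incomparable nodes of the merge tree, so they are disjoint. Hence $\sum_jr_j\le E$.

### 3.3 The Error of a Bridge.

The current pure intervals of a piece are consecutive. Call a pure interval *last* if it is the only one in its piece.

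Let $B$ be a pure part of a crossing merge. If $B$ is last, define its *toll* to be $\rho(B)$. Otherwise its other neighbor $B'$ is pure and lies in the same piece, and the toll is $\rho(B)+\rho(B')$. The *price* of a crossing merge is $\xi$ plus $\eta$ times the total toll of its pure parts.

A position lies in such a $B$ at most once. It lies in such a $B'$ at most once with $B$ on its left, since afterwards no pure interval of its piece lies to the left of its interval. The same holds on the right. Hence the total price is at most

$$T:=3\eta E+\xi N.$$

Let $T_j$ be the total price of the merges that create bridges at $j$, and define

$$u_j=\eta(aT_j+br_j+E_j+E_{j+1}),\qquad v_j=au_j+br_j,$$

with $v_0=v_k=0$.

**LEMMA 3.3.** *There are numbers $0\le x_j\le\max(v_{j-1},v_{j+1})$ with $\sum_jx_j\le\sum_jv_j$ such that every bridge $S$ at $j$ satisfies*

$$\lambda(S)\le w_j:=a(u_j+\eta x_j)+br_j.$$

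**PROOF.** Consider the merges that create bridges at $j$. Such a merge is *regular* if one of its pure parts is not last. Otherwise it is *early* if $J_j$ or $J_{j+1}$ still contains a pure interval afterwards, and *late* if neither does. There is at most one early merge and at most one late merge at $j$. A late merge creates the final bridge at $j$.

*Regular merges.* Let $B$ be a pure part that is not last, and apply (1) with its pure neighbor $B'$. If the other part is also pure, its error is at most its toll. So the error of the bridge grows by at most the price, where we count the error as zero before the first bridge. As long as all merges at $j$ have been regular, (4) gives

$$\lambda(S)\le aT'+br_j,\tag{5}$$

where $T'$ is the part of $T_j$ paid so far.

*The early merge.* This merge adds a last interval $P$ to a bridge $S$ that satisfies (5). By symmetry, assume $P\subseteq J_j$. If $S$ has label $j$, then $\mathrm{err}(P\cup S)\le\rho(P)+\lambda(S)$ by (3). Otherwise $S$ has label $j+1$. Its right neighbor $R$ is pure and lies in $J_{j+1}$, because the merge is early. Then (1) and (3) give

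$$\mathrm{err}(P\cup S)\le\rho(P)+\eta\big(\lambda(S)+\rho(R)\big)+\xi.$$

In both cases, the new error is at most the price plus $\eta(aT'+br_j+E_j+E_{j+1})$. Later regular merges add at most their prices. Since $\eta a\ge1$, every bridge before the late merge satisfies

$$\mathrm{err}(S)\le u_j-(\text{the part of }T_j\text{ not yet paid}),\qquad\lambda(S)\le v_j.\tag{6}$$

*The late merge.* Let $P$ be a pure part and $Q$ the other part. Again assume $P\subseteq J_j$. We claim that the left neighbor $S'$ of $P$ has label $j$. If $Q$ has label $j+1$, this holds because $P$ is attached. If $Q$ has label $j$, it holds because $P\cup Q$ is attached and no interval to its right meets $J_j$.

Since $P$ is last, $S'$ is not pure, so it is a bridge at $j-1$. Since $P$ still exists, no late merge has occurred at $j-1$. Thus $x_j:=\lambda(S')\le v_{j-1}$. By (1), (3), and (6),

$$\mathrm{err}(P\cup Q)\le\mathrm{err}(Q)+\eta(\rho(P)+x_j)+\xi\le u_j+\eta x_j.$$

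If $Q$ is pure, the last step holds because the price covers $\mathrm{err}(Q)$. Put $x_j=0$ if there is no late merge. Now (4) gives the claimed bound on all bridges.

It remains to sum the $x_j$. Bridges at $j$ can serve as $S'$ only for the late merges at $j-1$ and $j+1$. If they serve for one, they contribute at most $v_j$. If they serve for both, those two merges consume the last intervals of $J_j$ and $J_{j+1}$. All merges at $j$ are then regular, and by (5) the two contributions total at most $2u_j\le v_j$. □

Write $\bar u,\bar v,\bar w$ for the sums over $j$. We have

$$\bar u\le\eta\big(aT+(b+2)E\big),\qquad\bar v\le a\bar u+bE,\qquad\bar w\le a(\bar u+\eta\bar v)+bE.\tag{7}$$

### 3.4 Proof of Theorem 3.1.

Consider all singletons and all intervals that were ever attached, and call the maximal ones *terminal*. They partition $[n]$, and each is pure or was a bridge. So their $\lambda$-values sum to at most $E+\bar w$. Each merge above the terminal intervals is of one of three kinds.

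**Case (i): two attached intervals with the same label.** Both are terminal, and the error of the union is at most the sum of their $\lambda$-values.

**Case (ii): a solitary $A$ and an attached $B$.** Here $B$ is terminal, and its other neighbor $B'$ shares its label. By (1) and (3),

$$\mathrm{err}(A\cup B)\le\mathrm{err}(A)+\eta\lambda(B)+\eta\lambda(B')+\xi.$$

If $B'$ is a bridge, it loses its only neighbor with the same label and becomes solitary. This happens at most once at each $j$.

Suppose $B'$ is pure, with $B$ on its left. From then on, the interval containing $B'$ is solitary or has a solitary left neighbor. So each position lies in a pure $B'$ at most once from each side. Altogether, the terms $\lambda(B')$ sum to at most $2E+\bar w$.

**Case (iii): two solitary intervals.** Let $M$ be the number of these merges. They are exactly the merges at which a label disappears. The number of adjacent pairs with equal labels is the number of intervals minus the number of labels in use. It never increases, and its final value is $k-(k-M)=M$. Hence there are always at least $M$ such pairs.

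At any moment, a pure interval belongs to at most two such pairs, and a bridge to one. By (3), one of the pairs has union error at most $(2E+\bar w)/M$. By (2), the $M$ merges together add at most $\eta(2E+\bar w)+\xi M$.

The merges in Cases (ii) and (iii) are crossing. We expand the error of each interval of $\mathcal I_k$ down to the terminal intervals, each of which contributes at most $\eta$ times its $\lambda$-value. This gives

$$\mathrm{err}(\mathcal I_k)\le\eta(E+\bar w)+2\eta(2E+\bar w)+\xi N=\eta(5E+3\bar w)+\xi N.$$

The first claim now follows from (7). For $(a,b,\eta,\xi)=(5/2,3,1,0)$, we get $T=3E$, $\bar u\le12.5E$, $\bar v\le34.25E$, and $\bar w\le120E$. The total is at most $365E$. □

### 3.5 Multi-scale Histograms in Input Sparsity Time.

Let $q$ have $s$ nonzeros. Merges inside a run of zeros have key zero, so we may perform them first and start from at most $2s+1$ intervals. Storing the length, sum, and sum of squares of each interval lets us evaluate keys in constant time.

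We use the union rule, and break ties by the length and then the position of the union. Keys are then distinct, and they increase strictly under inclusion. This allows the nearest-neighbor chain technique (see [Mur83]), which on a line needs only a stack.

**Algorithm 2** Building the merge tree for the union rule.

```
function MergeTree(Q)          ▷ Q lists the initial intervals in order.
    S ← empty stack
    while |S| + |Q| > 1 do
        if S ends in two intervals A, B, and
           (Q is empty or key(A, B) < key(B, front(Q))) then
            pop A and B, and put the new node A ∪ B at the front of Q
        else
            move front(Q) to the top of S
    return the remaining node
```

**LEMMA 3.4.** *Algorithm 2 builds the merge tree of Algorithm 1 in time $O(s)$.*

**PROOF.** Each node is pushed at most once, which gives the running time. The keys of consecutive pairs decrease toward the top of the stack. Hence each merged pair $(A,B)$ has a smaller key than the pairs next to it.

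Run Algorithm 1 from a partition containing such a pair. The neighboring keys can only increase, so it eventually merges $A$ with $B$. All earlier merges have smaller keys and involve neither $A$ nor $B$. It would make the same merges if $A\cup B$ were formed at the outset. The lemma follows by induction. □

**LEMMA 3.5.** *If $3k\le n$, the union rule satisfies $\mathrm{err}_q(\mathcal I_{3k})\le3\cdot\mathrm{opt}_k(q)^2$.*

**PROOF.** Assume $3k<n$, and fix an optimal partition with $k$ pieces and squared error $E$. Of the $3k$ adjacent pairs in $\mathcal I_{3k+1}$, at least $k$ have a pure union. The errors of these unions sum to at most $2E$. So the next union, and every earlier one, has error at most $2E/k$. The fewer than $k$ impure intervals of $\mathcal I_{3k}$ contribute at most $2E$, and the pure ones at most $E$. □

**PROOF OF THEOREM 2.2.** By Lemma 3.1 of [ADH+15], the empirical distribution $\hat p$ of $O(\varepsilon^{-2}\log(1/\delta))$ samples satisfies $\|\hat p-p\|_2\le\varepsilon/21$ with probability at least $1-\delta$. Run Algorithm 2 on $\hat p$, and let $h_k$ be its flattening over $\mathcal I_k$. If $k$ exceeds the number of initial intervals, let $h_k=\hat p$.

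Since $\mathrm{opt}_k$ is 1-Lipschitz, the error bounds follow from Theorem 2.1 and Lemma 3.5. Algorithm 1 merges in increasing order of key. We therefore obtain $\mathcal I_k$ from the root by undoing the $k-1$ merges with the largest keys, using a heap. □

## 4. Merging under Gaussian Noise

Throughout this section we use Ward's rule on $y$. By scaling, let $\sigma=1$. Put $L=\ln n$, and assume that $n$ is large. Define

$$Z(X)=\sqrt{|X|}\,\mu_z(X),\qquad D_q(A,B)=\sqrt{\frac{|A||B|}{|A|+|B|}}\,\big(\mu_q(A)-\mu_q(B)\big).$$

The quantity $D_q$ is linear in $q$, and $\Delta_q=D_q^2$. By Cauchy–Schwarz, $\Delta_z(A,B)\le Z(A)^2+Z(B)^2$. The *cost* of a merge is its value of $\Delta_y$.

### 4.1 Three Properties of the Noise.

Let $g=\lceil L^3\rceil$ and $\phi(v)=3\sqrt{\ln(2v)}$. The ratio $\phi(v)/\sqrt v$ is nonincreasing on the positive integers.

**DEFINITION 4.1 (BARRIER).** *A window $[i-g,i+g]$ is a $t$-barrier with center $i$ if*

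- *$z_i\ge\sqrt t+16/\sqrt t$, and*
- *$|Z(X)|\le\phi(v)$ for every interval $X$ in the window that avoids $i$, where $v$ is the distance from $i$ to the farther end of $X$.*

**LEMMA 4.1.** *There is a constant $C_0$ such that, with probability $1-O(1/n)$, the following hold for all intervals $W$ and all integers $1\le t\le20L$.*

- *(Z1) $|Z(W)|\le3\sqrt L$.*
- *(Z2) If $|W|\ge C_0L^{9/2}e^{t/2}$, then $W$ contains a $t$-barrier for $z$ and one for $-z$.*
- *(Z3) Any family of disjoint pairs $(A,B)$ of adjacent intervals in $W$ with $Z(A)^2+Z(B)^2\ge t$ has size $O(L+L^6|W|e^{-t/2})$.*

**PROOF.** Property (Z1) fails with probability at most $n^2e^{-9L/2}$.

For (Z2), fix a window. The second condition in Definition 4.1 fails with probability at most $2\sum_vv(2v)^{-9/2}<1/2$. The first is independent of it and holds with probability $\Omega(e^{-t/2}/\sqrt L)$. The interval $W$ contains at least $|W|/(5L^3)$ disjoint windows. For large $C_0$, the probability that none is a barrier is at most $n^{-4}$. Take a union bound over $W$, $t$, and the sign.

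For (Z3), we discretize the intervals. Given $A$, let $h$ be the largest power of two with $h\le\max(1,|A|/L^2)$. Obtain $A^\circ$ by moving the two cuts that bound $A$ inward to multiples of $h$. Each removed part has length at most $|A|/L^2$. Under (Z1), we get $|Z(A)|\le|Z(A^\circ)|+6/\sqrt L$, and so $Z(A)^2\le Z(A^\circ)^2+37$. Each pair in the family therefore satisfies

$$Z(A^\circ)^2+Z(B^\circ)^2\ge t-74.\tag{8}$$

For a fixed pair, the left side is $\chi^2$ with two degrees of freedom. So (8) has probability at most $e^{37-t/2}$.

Given the cut between $A$ and $B$, the interval $A^\circ$ is determined by $h$ and by the integer $|A^\circ|/h\le2L^2$. Hence there are $O(L^6|W|)$ possible pairs $(A^\circ,B^\circ)$. Their probabilities sum to some $\nu=O(L^6|W|e^{-t/2})$. Disjoint pairs are independent, so the probability that some $r$ disjoint pairs all satisfy (8) is at most $\nu^r/r!$. This is at most $n^{-4}$ for $r=\lceil e^2\nu+4L\rceil$. A union bound completes the proof. □

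From now on we assume (Z1)–(Z3). These properties depend only on $z$.

### 4.2 Few Merges Span a Jump.

Partition $[n]$ into $K$ intervals, called *blocks*, each with $\mathrm{err}_\theta\le1/L$. For adjacent $A,B$ inside a block, we have $|D_\theta|\le L^{-1/2}$ and $|D_z|\le\sqrt{18L}$. Hence

$$|\Delta_y(A,B)-\Delta_z(A,B)|\le11\qquad\text{and}\qquad\Delta_y(A,B)\le19L.\tag{9}$$

A node of the merge tree *spans* a block boundary if it contains the positions on both sides of it. The nonempty sets of boundaries spanned by nodes form a laminar family, so there are at most $2K$ of them. The nodes that span exactly one given set form a path in the tree, which we call a *chain*.

**LEMMA 4.2.** *Every chain has $O(L^{12})$ nodes.*

**PROOF.** All nodes of the chain start in one block $H'$ and end in another block $H$. Each step absorbs a subinterval of $H'$ on the left or of $H$ on the right. By symmetry, it suffices to count the intervals $B_1,\dots,B_r$ absorbed on the right, listed in order.

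Define the *height* of $B_j$ as the largest cost of any merge in the entire run up to and including its absorption. Heights are nondecreasing in $j$. Let $j<r$. Until $B_j$ is absorbed, the two current intervals at the cut between $B_j$ and $B_{j+1}$ lie in $H$. So by (9), the height of $B_j$ is at most $19L$. We discard $B_r$.

*Fixing a sign.* Let $c'$ and $c$ be the means of $\theta$ on $H'$ and $H$. Let $\tilde\theta$ equal $c'$ on $H'$, $c$ on $H$, and $\theta$ elsewhere. The sum $\sum_{i\in X}(\tilde\theta_i-c)$ is monotone as $X$ moves up the chain. Its sign at the absorbing node therefore splits the $B_j$ into two consecutive runs. We treat the run where it is nonpositive. The other run is treated in the same way using $-z$.

Let $i$ lie in some $B_j$ of this run, and let $X$ be the interval with which the singleton $\{i\}$ is merged. Either $X\subseteq B_j$, or $X$ is the chain node that absorbs $B_j$. In both cases $\mu_{\tilde\theta}(X)\le c$. Since $\|\theta-\tilde\theta\|_2\le\sqrt{2/L}$ and $\theta_i\ge c-1/\sqrt L$,

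$$y_i-\mu_y(X)\ge z_i-\mu_z(X)-3/\sqrt L.\tag{10}$$

This merge costs $\frac{|X|}{|X|+1}(y_i-\mu_y(X))^2$, and its cost is at most the height of $B_j$.

Fix an absolute integer constant $t_0\ge100$ such that all $t\ge t_0$ satisfy

$$\tfrac12(\sqrt t-4)^2>\tfrac t4,\qquad(2\phi(t^2)+60)^2+11\le\tfrac t4,\qquad\max(\phi(t^2),60)\le\sqrt t.\tag{11}$$

Suppose $i$ is the center of a $t$-barrier with $t\ge t_0$. By Definition 4.1 and (Z1),

$$\mu_z(X)\le\frac{\phi(|X|)}{\sqrt{|X|}}\ \text{ if }|X|\le g,\qquad\mu_z(X)\le\frac3L\ \text{ otherwise.}\tag{12}$$

Both bounds are at most 3. Thus (10) and (11) show that

$$\text{the merge of }\{i\}\text{ costs more than }t/4.\tag{13}$$

*Small heights.* The $B_j$ of height at most $t_0$ are consecutive. By (13), their union contains no $4t_0$-barrier. By (Z2), there are $O(L^{9/2})$ of them.

*Large heights.* Fix an integer $t$ with $t_0<t\le20L$. Let $W$ be the union of the $B_j$ with height in $(t-1,t]$. We claim that the interval $W$ contains no $t$-barrier.

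Suppose it contains one, with center $i$. Consider the moment just before the first merge of cost greater than $t/4$. Every adjacent pair then costs more than $t/4$. None of the $B_j$ in $W$ has been absorbed, so $W$ is a union of current intervals. By (13), $\{i\}$ is one of them.

Let $A$ be a neighbor of $\{i\}$, and suppose that $u=|A|<t^2$. Since $t^2<g$, the next interval $B$ beyond $A$ also lies in $W$. With $v=|A|+|B|$, we have

$$|D_z(A,B)|\le|Z(A)|+\sqrt{u/v}\,|Z(B)|.$$

The first term is at most $\phi(u)$. If $v\le g$, the second is at most $\sqrt{u/v}\,\phi(v)\le\phi(u)$. Otherwise it is at most $3\sqrt{uL/g}\le60$. By (9) and (11), the pair $(A,B)$ costs at most $t/4$, which is impossible.

Both neighbors of $\{i\}$ therefore have length at least $t^2$, and so does the interval $X$ with which $\{i\}$ is eventually merged. By (11), (12), and $L\ge t/20$, we have $\mu_z(X)\le1/\sqrt t$ and $3/\sqrt L\le14/\sqrt t$. By (10), the merge costs at least

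$$(1-t^{-2})\big(\sqrt t+1/\sqrt t\big)^2>t.$$

This exceeds every height in $W$, which proves the claim. Now (Z2) gives $|W|<C_0L^{9/2}e^{t/2}$.

Finally, consider the moment just before the first merge of cost greater than $t-1$. Each $B_j$ in $W$ is again a union of current intervals. By (9), all adjacent pairs in $W$ have $\Delta_z\ge t-12$. Group the current intervals of $W$ into disjoint pairs and apply (Z3). The number of $B_j$ in $W$ is

$$O\big(L+L^6\cdot L^{9/2}e^{t/2}\cdot e^{-t/2}\big)=O(L^{11}).$$

Summing over the $O(L)$ values of $t$ proves the lemma. □

### 4.3 Estimation Error and Breakpoints.

Suppose the algorithm merges $(A,B)$ while $(C,D)$ is available. Since $|D_z|\le5\sqrt L$ for every pair, we have $|D_\theta(A,B)|\le|D_\theta(C,D)|+10\sqrt L$. Therefore

$$\Delta_\theta(A,B)\le2\Delta_\theta(C,D)+200L.$$

So the run on $y$ is $(2,200L)$-greedy for the noiseless signal $\theta$.

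**PROOF OF THEOREM 2.3.** Take an optimal partition for $\theta$ with $k$ pieces, so that $E=\mathrm{opt}_k(\theta)^2$. Cut each piece from left to right into maximal blocks with $\mathrm{err}_\theta\le1/L$. The union of two consecutive blocks of a piece has error greater than $1/L$. Hence there are $K\le k+2LE$ blocks.

Every crossing merge creates a node of a chain, so $N=O(KL^{12})$ by Lemma 4.2. Theorem 3.1 gives

$$\mathrm{err}_\theta(\mathcal I_k)=O(E+LN)=O(L^{14})\cdot(E+k).$$

By orthogonality and (Z1),

$$\|\bar y_{\mathcal I_k}-\theta\|_2^2=\mathrm{err}_\theta(\mathcal I_k)+\sum_{X\in\mathcal I_k}Z(X)^2\le\mathrm{err}_\theta(\mathcal I_k)+9Lk.\qquad\square$$

**PROOF OF THEOREM 2.4.** Use $J_1,\dots,J_k$ both as pieces and as blocks, and consider the merges up to $\mathcal I_k$. Now $E=0$, so all tolls vanish. The bridges at $j$ lie on one chain, so $T_j=O(L^{13})$. Lemma 3.3 then gives $w_j=O(L^{13})$ for all $j$. Before each merge, two neighbors share a label. By (2) and (3), every merge has $\Delta_\theta=O(L^{13})$.

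In a chain, every absorption except the last on each side occurs while a pair with pure union is available. Such an absorption has $\Delta_\theta\le200L$. Each chain therefore contributes $O(L^{13})$ in total. It follows that every node spanning at most five boundaries has $\mathrm{err}_\theta\le\Gamma$, for some $\Gamma=O(L^{13})$.

Mark a median position in each piece. A node with at most one mark spans at most two boundaries. So the first node with two marks would span at most five. It would also contain at least half of each of two consecutive pieces $J_j,J_{j+1}$. Its error would then be at least $\kappa_j^2\min(|J_j|,|J_{j+1}|)/4$, which exceeds $\Gamma$ if $C$ is large. Hence each interval of $\mathcal I_k$ contains exactly one mark.

Suppose the $j$-th breakpoint lies $x$ positions to the right of the true one. The $j$-th interval contains at least half of $J_j$ and $x$ positions of $J_{j+1}$, so

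$$\Gamma\ge\kappa_j^2\min(x,|J_j|/2)/2.$$

By the hypothesis, this forces $x\le2\Gamma/\kappa_j^2$. The other direction is symmetric. □

## 5. Limits of Nested Histograms

The following bounds apply to every nested family, however it is computed.

**THEOREM 5.1.** *(i) For every $\beta<\sqrt2$, there is a $q$ for which no nested partitions satisfy $\|\bar q_{\mathcal I_k}-q\|_2\le\beta\cdot\mathrm{opt}_k(q)$ for both $k=2$ and $k=3$. (ii) If a line is fitted on each interval, the same holds for every finite $\beta$.*

**PROOF.** For (i), let $q$ consist of $M$ copies of $-3$, then $-1$ and $1$, then $M$ copies of $3$. A similar four-point instance is used against Ward's method in [GRS19]. We have $\mathrm{opt}_3^2\le2$ and $\mathrm{opt}_2^2\le8$. If $\mathcal I_2$ cuts in the middle, then $\mathcal I_3$ leaves one half intact and has squared error at least $4-o(1)$ as $M\to\infty$. Otherwise, an interval of $\mathcal I_2$ contains a whole run and both middle entries, and has squared error at least $20-o(1)$.

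For (ii), let $n=6$ and $q_i=\zeta i^2+\mathbf 1[i\ge4]$ for a small $\zeta>0$. No three consecutive points are collinear. So the only partition into three intervals with zero error is $\{1,2\},\{3,4\},\{5,6\}$, and any finite ratio forces this choice. Both of its coarsenings into two intervals have error $\Omega(1)$. The partition $\{1,2,3\},\{4,5,6\}$ has error $O(\zeta)$. □

The best ratio for nested histograms thus lies between $\sqrt2$ and 20. We leave open its exact value, and whether Theorem 2.3 extends to all sub-Gaussian noise.
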